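# A Short Convergence Proof of a Newton-Type Method for Nonnegative Inverse Eigenvalue Problems with Partial Eigendata

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the convergence theorem of Bai, Serra-Capizzano and Zhao for their inexact Newton-type method for fitting a nonnegative matrix to partial eigendata. Every accumulation point of the iterates solves the associated nonnegative least squares problem. If all elements of the B-subdifferential at such a point are nonsingular, the whole sequence converges to it superlinearly. The rate is quadratic if, in addition, the regularization is at most of the order of the residual. One inequality for vectors in the plane controls both the line search and the Newton step, and no result of nonsmooth analysis is used.

**Keywords.** Nonnegative matrix, inverse eigenvalue problem, Fischer–Burmeister function, inexact Newton method, quadratic convergence.

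**AMS subject classifications.** 49M15, 65F18, 90C33

## 1 Introduction

An inverse eigenvalue problem asks for a structured matrix with given spectral data; see [3] for the theory and its applications. When the entries represent physical quantities they must be nonnegative, and usually only a few eigenpairs can be measured. Writing these in real form as $(\Lambda,X)\in\mathbb R^{p\times p}\times\mathbb R^{n\times p}$ leads to the following problem.

**NIEP.** Find an entrywise nonnegative $A\in\mathbb R^{n\times n}$ with $AX=X\Lambda$.

Bai, Serra-Capizzano and Zhao [1] treat the NIEP as a monotone complementarity problem and solve it by an inexact, regularized Newton-type method. Their main result is that the method converges globally and, under a nonsingularity assumption and a bound on the regularization, quadratically [1, Theorem 3.25, Lemma 3.27, Theorem 3.28].

The method descends from those of Fischer [7, 8], De Luca, Facchinei and Kanzow [4], and Yamashita and Fukushima [13]; see also [5] for an inexact method and [10] for a later treatment of convex quadratic programs. The usual analysis has several layers. Clarke's calculus gives the gradient of the merit function, and composition rules give strong semismoothness of the residual map. A limiting argument handles step sizes that may tend to zero. Convergence of the whole sequence is then proved, and finally its rate. In [1], the proofs of global convergence and of convergence of the whole sequence are omitted, with references to [4, 13].

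In this paper we prove all three statements of [1] under the same hypotheses, starting from the definitions. The simplification comes from three places.

- The linearization error of each residual entry is exactly $|w|-u\cdot w$, for a plane vector $w$ and a unit vector $u$. One bound on this quantity (Lemma 2.1) gives the gradient of the merit function, an explicit lower bound on the step size, and the quadratic error of the Newton model.
- An explicit inequality (Lemma 2.3) bounds the residual by the gradient. It needs no case distinctions, and it makes continuity of the gradient unnecessary.
- A single local computation gives acceptance of the Newton direction, acceptance of the unit step, convergence of the whole sequence, and the rate.

The theorems are those of [1], and several ideas in our proof have precedents. Direct estimates of the linearization error go back to Fischer [7, 8]. Proposition 2.2(a) also follows, up to its constant, from the known Lipschitz continuity of the gradient [2], and part (b) is strong semismoothness at a solution. Lemma 2.3 makes the stationarity argument of Geiger and Kanzow [9] quantitative. Lemma 2.6 combines arguments from [4, 11], and the local step follows the pattern of [6, 11, 12]. Our contribution is the short derivation of the whole theorem from Lemmas 2.1 and 2.3. None of these earlier results is assumed.

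We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm, and use $\|\cdot\|$ also for the induced norm of an operator on matrices. The symbol $\circ$ is the entrywise product. In $\mathbb R^2$, the length is $|z|$, the scalar product is $z\cdot w$, and $e:=(1,1)$.

Section 2 describes the method and proves its convergence. Section 3 covers symmetry, lower bounds and prescribed entries.

## 2 The Newton-Type Method and Its Convergence

### 2.1 Preliminaries

Put $K:=X^T$, $B:=(X\Lambda)^T$ and $M:=K^TK$, and consider
$$\min\ f(Y):=\tfrac12\|KY-B\|^2\quad\text{s.t.}\quad Y\in\mathbb R^{n\times n}_+. \tag{1}$$
If the NIEP is solvable, its solutions are the transposes of the solutions of (1). Let $F(Y):=\nabla f(Y)=K^T(KY-B)$, let $\omega(z):=|z|-e\cdot z$ be the Fischer–Burmeister function [7], and define
$$z_{ij}(Y):=(Y_{ij},F_{ij}(Y)),\qquad \Phi_{ij}(Y):=\omega(z_{ij}(Y)),\qquad \phi(Y):=\tfrac12\|\Phi(Y)\|^2 .$$
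We have $\omega(a,b)=0$ exactly when $a,b\ge0$ and $ab=0$. So every zero $\bar Y$ of $\Phi$ solves (1): it is feasible, and for $Y\ge0$ convexity gives
$$f(Y)-f(\bar Y)\ge\langle F(\bar Y),Y-\bar Y\rangle=\langle F(\bar Y),Y\rangle\ge0 .$$

The linearizations used by the method are as follows. Given $Y$, choose a matrix $Z$ such that $(Z_{ij},(MZ)_{ij})\ne0$ whenever $z_{ij}(Y)=0$. Let $u_{ij}$ be the unit vector along $z_{ij}(Y)$ if this pair is nonzero, and along $(Z_{ij},(MZ)_{ij})$ otherwise. Set
$$(S_{ij},T_{ij}):=u_{ij}-e,\qquad L(H):=S\circ H+T\circ(MH). \tag{2}$$
Denote the set of these operators by $\mathcal L(Y)$; it contains all those of [1, (42)]. The entries of $S$ and $T$ lie in $[-2,0]$, and in all cases
$$z_{ij}(Y)=|z_{ij}(Y)|\,u_{ij}. \tag{3}$$

With $\kappa:=(1+\|M\|^2)^{1/2}$ we have
$$\sum_{i,j}|z_{ij}(Y+H)-z_{ij}(Y)|^2=\|H\|^2+\|MH\|^2\le\kappa^2\|H\|^2 . \tag{4}$$
Since $1+|e|<3$, we have $|\omega(z)|\le3|z|$ and $\|L\|\le3\kappa$, and $\Phi$ is Lipschitz with constant $3\kappa$.

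If no pair $z_{ij}(Y)$ vanishes, then $\Phi$ is differentiable at $Y$ and $\mathcal L(Y)=\{\Phi'(Y)\}$. If $z_{ij}(Y)=0$, then $H\mapsto\Phi_{ij}(Y+H)$ is a nonzero seminorm minus a linear form, so $\Phi$ is not differentiable at $Y$. The *B-subdifferential* $\partial_B\Phi(\bar Y)$ is the set of limits of $\Phi'(Y)$ along sequences of points of differentiability tending to $\bar Y$. Its convex hull is denoted by $\partial\Phi(\bar Y)$.

### 2.2 A Nonsmooth Newton-Type Method

We begin with the estimate on which the analysis rests.

**Lemma 2.1** *Let $Y,H\in\mathbb R^{n\times n}$ and $L\in\mathcal L(Y)$. Put $R:=\Phi(Y+H)-\Phi(Y)-L(H)$ and $w_{ij}:=z_{ij}(Y+H)$. Then*
$$0\le R_{ij}\le2|w_{ij}|\quad\text{for all } i,j,\qquad\text{and}\qquad \sum_{i,j}|w_{ij}|\,R_{ij}\le2\kappa^2\|H\|^2 .$$

**Proof:** Fix $(i,j)$ and write $z=z_{ij}(Y)$, $u=u_{ij}$, $w=w_{ij}$. By (3), $\omega(z)=(u-e)\cdot z$, and by (2), $L(H)_{ij}=(u-e)\cdot(w-z)$. Hence
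$$R_{ij}=\omega(w)-(u-e)\cdot w=|w|-u\cdot w\in[0,2|w|].$$
The point $|w|u$ is at distance $\big||w|-|z|\big|\le|w-z|$ from $z=|z|u$, and so at distance at most $2|w-z|$ from $w$. Therefore
$$2|w|R_{ij}=\big||w|u-w\big|^2\le4|w-z|^2 .$$
Summing over $(i,j)$ and using (4) finishes the proof. $\square$

The lemma has one consequence for the line search and one for the Newton step.

**Proposition 2.2** (a) *Let $C:=13\kappa^2$. For all $Y,H$ and $L\in\mathcal L(Y)$,*
$$|\phi(Y+H)-\phi(Y)-\langle\Phi(Y),L(H)\rangle|\le C\|H\|^2 .$$
*In particular, $\phi$ is differentiable and $\nabla\phi(Y)=L^*\Phi(Y)=S\circ\Phi(Y)+M(T\circ\Phi(Y))$.*

(b) *If $\Phi(\bar Y)=0$, there is a constant $\bar C$ such that, for all $Y$ and $L\in\mathcal L(Y)$,*
$$\|L(Y-\bar Y)-\Phi(Y)\|\le\bar C\|Y-\bar Y\|^2 .$$

**Proof:** (a) Taking squared norms in $\Phi(Y)+L(H)=\Phi(Y+H)-R$ gives
$$\phi(Y+H)-\phi(Y)-\langle\Phi(Y),L(H)\rangle=\tfrac12\|L(H)\|^2+\langle\Phi(Y+H),R\rangle-\tfrac12\|R\|^2 .$$
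The first term on the right is at most $\frac92\kappa^2\|H\|^2$. Since $|\Phi_{ij}(Y+H)|\le3|w_{ij}|$ and $\frac12R_{ij}\le|w_{ij}|$, the other two are together at most $4\sum|w_{ij}|R_{ij}\le8\kappa^2\|H\|^2$ in absolute value.

(b) Take $H=\bar Y-Y$, so that $R=L(Y-\bar Y)-\Phi(Y)$ and $w_{ij}=z_{ij}(\bar Y)$. Let $m>0$ be a lower bound for the nonzero lengths $|z_{ij}(\bar Y)|$. Since $R_{ij}=0$ when $w_{ij}=0$, we get $\|R\|\le\sum R_{ij}\le(2\kappa^2/m)\|H\|^2$. $\square$

Next we bound the residual by the gradient.

**Lemma 2.3** *For all $Y$ and $(i,j)$,*
$$\Phi_{ij}(Y)^4\le4\,|z_{ij}(Y)|^2\,\|\Phi(Y)\|\,\|\nabla\phi(Y)\| .$$

**Proof:** We omit the argument $Y$. A unit vector $(a,b)$ satisfies $(1-a-b)^2=2(1-a)(1-b)$. By (3), this means that $\Phi_{ij}^2=2|z_{ij}|^2S_{ij}T_{ij}$. The gradient formula gives
$$\langle\nabla\phi,T\circ\Phi\rangle=\sum_{i,j}S_{ij}T_{ij}\Phi_{ij}^2+\|K(T\circ\Phi)\|^2,$$
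and every term on the right is nonnegative. Hence
$$\Phi_{ij}^4=2|z_{ij}|^2S_{ij}T_{ij}\Phi_{ij}^2\le2|z_{ij}|^2\langle\nabla\phi,T\circ\Phi\rangle .$$
It remains to use $\|T\circ\Phi\|\le2\|\Phi\|$. $\square$

We can now state the method. Fix $c>0$ and a continuous nondecreasing function $\theta:\mathbb R_+\to\mathbb R_+$ with $\theta(0)=0$.

**Algorithm 2.4** ([1, Algorithm 3.23])

**Step 0.** Choose $Y^0\in\mathbb R^{n\times n}$, $\eta\in(0,1)$ and $\rho,\sigma\in(0,1/2)$. Set $k:=0$.

**Step 1.** Stop if $\phi(Y^k)=0$.

**Step 2.** Choose $L_k\in\mathcal L(Y^k)$ and a linear operator $\tilde L_k$ with
$$\|\tilde L_k-L_k\|\le c\,\theta(\phi(Y^k)). \tag{5}$$
With $\eta_k:=\min\{\eta,\|\Phi(Y^k)\|\}$, look for $D^k$ satisfying
$$\|\tilde L_k(D^k)+\Phi(Y^k)\|\le\eta_k\|\Phi(Y^k)\|, \tag{6}$$
$$\langle\nabla\phi(Y^k),D^k\rangle\le-\eta_k\|D^k\|^2 . \tag{7}$$
If (6) and (7) cannot both be met, take $D^k:=-\nabla\phi(Y^k)$.

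**Step 3.** Let $t_k$ be the largest $t\in\{1,\rho,\rho^2,\dots\}$ with
$$\phi(Y^k+tD^k)-\phi(Y^k)\le\sigma t\langle\nabla\phi(Y^k),D^k\rangle. \tag{8}$$

**Step 4.** Set $Y^{k+1}:=Y^k+t_kD^k$, increase $k$ by one and return to Step 1.

In [1, (45), (46)], $\tilde L_k$ is obtained by adding corrections to the entries of $S$ and $T$ in (2). Each correction is either zero or a number in $[0,\theta(\phi(Y^k))]$ divided by a number at most $-\delta$, where $\delta>0$ is fixed. Thus (5) holds with $c=2\kappa/\delta$, and Algorithm 2.4 includes every choice allowed in [1].

### 2.3 Convergence Analysis

If the algorithm stops, it stops at a solution of (1). We therefore assume that it does not stop.

**Theorem 2.5** *Step 3 is always well defined. Every accumulation point $\bar Y$ of $\{Y^k\}$ satisfies $\Phi(\bar Y)=0$ and hence solves (1).*

**Proof:** Since $\eta_k<1$, the gradient direction also satisfies (7). By Proposition 2.2(a) and (7), the left side of (8) minus the right side is at most
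$$t\,\big(Ct-(1-\sigma)\eta_k\big)\|D^k\|^2 .$$
So (8) holds for $0<t\le(1-\sigma)\eta_k/C$, and $t_k\ge\rho(1-\sigma)\eta_k/C$. By (7) and (8),
$$\phi(Y^k)-\phi(Y^{k+1})\ge\frac{\sigma\rho(1-\sigma)}{C}\,\eta_k^2\|D^k\|^2 .$$
Thus $\phi(Y^k)$ is nonincreasing and $\eta_k\|D^k\|\to0$.

Suppose that $\Phi(\bar Y)\ne0$. Then $\|\Phi(Y^k)\|\ge\|\Phi(\bar Y)\|>0$ for all $k$, so $\eta_k$ is bounded away from zero and $D^k\to0$. The operators $\tilde L_k$ are bounded by (5), while (6) requires $\|\tilde L_k(D^k)\|\ge(1-\eta)\|\Phi(\bar Y)\|$. Hence $D^k$ violates (6) for large $k$, and so $\nabla\phi(Y^k)=-D^k\to0$. Applying Lemma 2.3 along a subsequence tending to $\bar Y$ gives $\Phi(\bar Y)=0$, a contradiction. $\square$

The nonsingularity assumption enters only through the next lemma.

**Lemma 2.6** *Suppose that every element of $\partial_B\Phi(\bar Y)$ is nonsingular. Then there are $\nu>0$ and an open ball centered at $\bar Y$ such that $\|L(H)\|\ge\nu\|H\|$ for all $Y$ in the ball, all $L\in\mathcal L(Y)$ and all $H$.*

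**Proof:** Such a bound holds for $L=\Phi'(Y)$ at the points of differentiability in some open ball. Otherwise, as the derivatives are bounded, a sequence of them would converge to a singular element of $\partial_B\Phi(\bar Y)$.

Now let $Y$ be any point of this ball, and let $L\in\mathcal L(Y)$ come from $Z$. We have $z_{ij}(Y+\tau Z)=z_{ij}(Y)+\tau(Z_{ij},(MZ)_{ij})$. For small $\tau>0$ these pairs are nonzero, and their directions tend to $u_{ij}$ as $\tau\downarrow0$. Hence $\Phi'(Y+\tau Z)\to L$, and the bound passes to the limit. $\square$

We now prove the main theorem.

**Theorem 2.7** *Let $\bar Y$ be an accumulation point of the sequence $\{Y^k\}$ of Algorithm 2.4, and suppose that every element of $\partial_B\Phi(\bar Y)$ is nonsingular. Then $Y^k\to\bar Y$ superlinearly. If also $\theta(t)=O(\sqrt t)$ as $t\downarrow0$, then*
$$\|Y^{k+1}-\bar Y\|=O(\|Y^k-\bar Y\|^2).$$

**Proof:** By Theorem 2.5, $\Phi(\bar Y)=0$. Consider an iterate $Y=Y^k$ in a small ball centered at $\bar Y$. Drop the index $k$ from $L_k$ and $\tilde L_k$, and put
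$$E:=Y-\bar Y,\qquad r:=\|\Phi(Y)\|>0,\qquad \varepsilon:=r+\theta(\phi(Y)).$$
The constants in $O(\cdot)$ below do not depend on $k$ and remain valid when the ball is shrunk. Shrinking it makes $\varepsilon$ uniformly as small as we wish.

By Proposition 2.2(b), $L(E)=\Phi(Y)+O(\|E\|^2)$. Lemma 2.6 then gives $\|E\|=O(r)$, and Lipschitz continuity gives $r=O(\|E\|)$. By (5) and Lemma 2.6, $\tilde L$ is invertible with uniformly bounded inverse. So (6) has solutions, and each solution $D$ satisfies $\|D\|=O(r)$. Since $\eta_k\le r\le\varepsilon$ and $\|\tilde L-L\|=O(\varepsilon)$, we obtain
$$L(D)=-\Phi(Y)+O(\varepsilon r).$$
Add this to $L(E)=\Phi(Y)+O(r^2)$ and apply Lemma 2.6. Also take its inner product with $\Phi(Y)$. The two results are
$$\|E+D\|=O(\varepsilon r),\qquad\langle\nabla\phi(Y),D\rangle=-r^2+O(\varepsilon r^2). \tag{9}$$

As $\eta_k\|D\|^2=O(r^3)$, every solution of (6) satisfies (7) if the ball is small enough. Thus Step 2 returns such a $D$. Moreover, $\phi(Y+D)=O(\|E+D\|^2)=O(\varepsilon^2r^2)$, so in a small enough ball
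$$\phi(Y+D)-\phi(Y)-\sigma\langle\nabla\phi(Y),D\rangle=-(\tfrac12-\sigma)r^2+O(\varepsilon r^2)<0 .$$
Hence $t_k=1$, and (9) yields
$$\|Y^{k+1}-\bar Y\|=O(\varepsilon)\,\|Y^k-\bar Y\|. \tag{10}$$

Fix the ball so small that the factor in (10) is at most $1/2$. Some iterate lies in this ball, because $\bar Y$ is an accumulation point. All later iterates then stay in it and converge to $\bar Y$. Consequently $\varepsilon\to0$, and (10) gives superlinear convergence. If $\theta(t)=O(\sqrt t)$, then $\varepsilon=O(r)=O(\|E\|)$, and (10) gives quadratic convergence. $\square$

### 2.4 A Nonsingularity Condition

The sufficient condition for nonsingularity in [1, Theorem 3.29] also has a brief direct proof. Its hypothesis is the strong second order sufficient condition for (1), written out below.

**Theorem 2.8** *Let $\Phi(\bar Y)=0$ and $\gamma:=\{(i,j)\mid F_{ij}(\bar Y)>0\}$. Suppose that $KH\ne0$ for every nonzero $H$ that vanishes on $\gamma$. Then every element of $\partial\Phi(\bar Y)$ is nonsingular.*

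**Proof:** Taking limits and convex combinations of derivatives, we see that each $V\in\partial\Phi(\bar Y)$ has the form (2), with $|u_{ij}|\le1$ everywhere and $u_{ij}=(0,1)$ on $\gamma$. Thus $S_{ij}$ and $T_{ij}$ are nonpositive and not both zero, and they equal $-1$ and $0$ on $\gamma$.

If $V(H)=0$, it follows that $H$ vanishes on $\gamma$ and that $H_{ij}(MH)_{ij}\le0$ for all $(i,j)$. Summing gives $\|KH\|^2\le0$, and so $H=0$. $\square$

## 3 Extensions

The same proofs cover the variants in [1, Section 4]. Subtracting a prescribed lower bound, or the prescribed entries, from the unknown changes only $B$. The remaining unknown ranges over the nonnegative elements of a space $\mathcal X$. This space consists of all matrices supported on a given index set $\mathcal J$, or of all symmetric matrices supported on a symmetric $\mathcal J$.

Give $\mathcal X$ the Frobenius inner product, and let $\Pi$ be the orthogonal projection onto it. Replace $F(Y)$ by $\Pi(K^T(KY-B))$ and $MH$ by $\Pi(K^TKH)$. Use only indices in $\mathcal J$, choose $Z\in\mathcal X$, and let $\tilde L_k$ act on $\mathcal X$. Then $\Phi$ and the operators (2) map $\mathcal X$ into itself.

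Section 2 used only three properties of the map $H\mapsto MH$: it is self-adjoint, it satisfies the bound in (4), and $\langle H,MH\rangle=\|KH\|^2$. All three hold on $\mathcal X$. Hence Theorems 2.5, 2.7 and 2.8 hold for these variants, with their hypotheses read in $\mathcal X$.
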